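\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\dv}{div}
\newcommand{\E}{\mathbb E}
\newcommand{\Rb}{\mathbb R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Xc}{\mathcal X}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Wc}{\mathcal W}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\rJ}{r_{\mathrm J}}
\newcommand{\On}{O_p(n^{-1/2})}

\title{\bf Efficient testing of subspace alignment in integrative multi-source factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

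\begin{document}
\maketitle

\begin{abstract}
The joint structure of multi-source data is the intersection of the score subspaces of the sources. Kim and Jung (2026) derived a normal limit for an alignment statistic when a joint direction is an isolated singular vector of every signal matrix and the signal strengths are known. They left alignment at the level of subspaces open. We solve this problem for any fixed number of sources, allowing repeated singular values and estimating all nuisance parameters. The result is a closed-form test of the joint rank with asymptotically exact size. We then determine the local minimax power, over all tests, for testing the sharing of score subspaces. A residual statistic with a standard normal null limit attains this power. The test based on sample angles falls strictly short of it, even for two sources of rank one.
\end{abstract}

\section{Introduction}
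In a multi-source study, several blocks of variables are recorded on the same subjects. The joint--individual model of Lock et al.\ (2013) gives each block a low-dimensional score subspace and regards the intersection of these subspaces as the \emph{joint structure}. Its dimension, the joint rank, is commonly chosen from the angles between estimated subspaces, with cutoffs obtained from perturbation bounds or resampling (Feng et al., 2018; Prothero et al., 2024).

Kim and Jung (2026) replaced these cutoffs by an asymptotic null distribution, building on Bao et al.\ (2021). Their main result, Theorem~2, assumes that the joint direction is a singular vector of every signal matrix and that the singular values are separated. Its centering depends on the unknown signal strengths. For a general joint direction, their Theorem~5 uses oracle weights and takes a block-wise central limit theorem as a hypothesis. They list a rigorous theory of subspace alignment as an open problem.

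Other recent work concerns first-order limits or rates. For two sources, Song et al.\ (2026) estimate a joint subspace of known rank at the minimax rate, using a bias-corrected Gram matrix. Yoon et al.\ (2026) study consistent estimation of a shared rank from the limits of principal angles. Hong et al.\ (2023) and Baharav et al.\ (2025) find the optimal weights for estimating a common singular vector, and Du et al.\ (2026) treat detection and recovery in correlated two-view models. Two-sample tests are available for an eigenvector of a factor model with strong factors (Fan et al., 2024) and for equality of whole subspaces in networks, where the separation rate is known (Brahma et al., 2026). To our knowledge, no limit law or sharp power bound was available for the dimension of an intersection in the proportional regime.

This paper supplies both. Theorem~\ref{thm:gram} gives the null and local distributions of a data-driven subspace alignment statistic, without eigengaps or oracle quantities. Theorems~\ref{thm:eff} and~\ref{thm:lower} give a second statistic and show that no test has larger local minimax power. In all three results, joint and individual scores may be mixed arbitrarily within the singular vectors.

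Section~\ref{sec:model} describes the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:method} applies them to rank estimation. All proofs are in the Supplementary Material.

\section{Integrative multi-source factor model}\label{sec:model}
We observe $X_k=A_k+E_k\in\Rb^{p_k\times n}$ for $k\in[K]$, where $K\ge2$. The signal $A_k$ is deterministic of rank $r_k$. All noise entries are independent, with law $N(0,\sigma_k^2)$ in block $k$. The joint rank is $\rJ=\dim\bigcap_k\row(A_k)$, and $R=\sum_kr_k$.

Divide block $k$ by $\sqrt n\sigma_k$, so that the noise has variance $1/n$. Write the singular value decomposition of the signal as $A_k=U_kD_kV_k^\top$, where $D_k=\diag(\lambda_{k,i})$ holds the signal-to-noise ratios (SNRs).

\begin{Assumption}[Proportional and supercritical regime]\label{a1}
The numbers $K$, $r_k$ and $y_k=p_k/n>0$ are fixed. For some $\delta_0>0$ and all large $n$, $y_k^{1/4}+\delta_0\le\lambda_{k,i}\le1/\delta_0$.
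\end{Assumption}

This is the setting of Kim and Jung without their separation condition. Put
\[
\ell_y(t)=\frac{(1+t)(y+t)}t,\qquad m_y(\lambda)^2=\frac{\lambda^4-y}{\lambda^2(\lambda^2+1)}.
\]
For $i\le r_k$, the $i$th squared singular value of $X_k$ is $\ell_{y_k}(\lambda_{k,i}^2)+o_p(1)$ (Benaych-Georges and Nadakuditi, 2012). Inverting $\ell_{y_k}$ on $(\sqrt{y_k},\infty)$ defines $\hat\lambda_{k,i}$ and $\hat D_k=\diag(\hat\lambda_{k,i})$. Let $\hat V_k$ contain the leading $r_k$ right singular vectors of $X_k$.

In all statistics below, $\sigma_k^2$ is replaced by the mean square of the raw entries of block $k$, whose relative error is $O_p(n^{-1})$. The rank $r_k$ is replaced by the number of singular values above $1+\sqrt{y_k}+n^{-1/4}$. This count is correct with probability tending to one, because $\|E_k\|_{\rm op}\le1+\sqrt{y_k}+\On$.

Throughout, $\|\cdot\|$ is the Frobenius norm, $P_B$ is the projection onto the column space of $B$, $P_B^\perp=I-P_B$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

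\section{Theory of subspace alignment testing}\label{sec:theory}
\subsection{Asymptotic alignment of score subspaces}
Let $\Omega$ be the $R\times R$ matrix with blocks $V_k^\top V_l$. Its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ are at most $K$, and exactly $\rJ$ of them equal $K$. We estimate $\Omega$ by
\[
\hat\Omega_{kk}=I,\qquad \hat\Omega_{kl}=\tilde V_k^\top\tilde V_l\quad(k\ne l),\qquad \tilde V_k=\hat V_k\diag\{m_{y_k}(\hat\lambda_{k,i})\}^{-1}.
\]
For $K=2$ this is essentially a rescaling of the matrix of Song et al.\ (2026).

For indices $a=(k,i)$ and $b=(l,j)$, define
\[
\tau_a=\frac{\lambda_a^2+y_k}{\lambda_a^4-y_k},\qquad
\kappa_{ab}=\frac{\lambda_a^2\lambda_b^2+y_k}{\lambda_a^2\lambda_b^2-y_k}\quad(k=l),\qquad
\Sigma_{ab}=\begin{cases}(K-1)^2\kappa_{ab}\tau_a\tau_b,&k=l,\\ \tau_a\tau_b,&k\ne l.\end{cases}
\]
Let $\Pi_s$ project onto the leading $s$ eigenvectors of $\Omega$, and set $\Vc_s=2\sum_{a,b}\Sigma_{ab}(\Pi_s)_{ab}^2$. With hats denoting the same quantities computed from $\hat\Omega$ and $\hat\lambda$, the subspace alignment statistic is
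\[
Z_s=\sqrt{n/\hat\Vc_s}\,\sum_{j=1}^s(\hat\mu_j-K).
\]

\begin{thm}[Asymptotic distribution of the subspace alignment]\label{thm:gram}
Suppose Assumption~\ref{a1} holds, and let $1\le s\le\min_kr_k$.
\begin{enumerate}
\item[(a)] If $\sqrt n(K-\mu_s)=O(1)$ and $\sqrt n(K-\mu_{s+1})\to\infty$, then
\[
Z_s+\sqrt{n/\Vc_s}\,\sum_{j\le s}(K-\mu_j)\xrightarrow{d}N(0,1).
\]
The added term is zero when $s=\rJ$.
\item[(b)] For a constant $c_0>0$, $Z_s\le-c_0\sqrt n(K-\mu_s)+O_p(1)$.
\end{enumerate}
\end{thm}

The same expansion gives the actual size of the test of Kim and Jung. Suppose that a singular vector is common to all blocks, with SNR $\lambda_k$ and sign-aligned estimate $\hat v_k$ in block $k$. Write $m_k=m_{y_k}(\lambda_k)$. Their Theorem~2 states that $\sqrt n\{\|\sum_k\hat v_k\|^2-K-2\sum_{k<l}m_km_l\}$ is asymptotically centered normal with variance
\[
\Vc^\circ=4\sum_k\Vc_{y_k}(\lambda_k)\Big(\sum_{l\ne k}m_l\Big)^2+4\sum_{k<l}(1-m_k^2)(1-m_l^2),
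\]
where $\Vc_y$ is the rational function in their Theorem~1. Their test substitutes $\hat\lambda_k$ for $\lambda_k$ and keeps this variance formula.

\begin{cor}[Effect of estimating the SNRs]\label{cor}
In the setting of Theorem~2 of Kim and Jung (2026), substituting $\hat\lambda_k$ in the centering gives a centered normal limit whose variance is $\Vc^\circ$ with $\Vc_y(\lambda)$ replaced by
\begin{equation}\label{eq:plug}
\Vc_y(\lambda)+\frac{(1-y)(\lambda^4+2y\lambda^2+y)}{2\lambda^2(\lambda^2+1)^3(\lambda^4-y)}.
\end{equation}
For $\alpha<1/2$, the asymptotic size of their test is therefore above $\alpha$ if all $y_k<1$, and below $\alpha$ if all $y_k>1$.
\end{cor}

\subsection{An efficient alignment statistic}
The statistic $Z_s$ compresses each block before comparing it with the others, and this loses information. To recover it, we express sharing through the hypothesis
\begin{equation}\label{eq:H0}
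H_0:\ \dim\{\row(A_1)+\dots+\row(A_K)\}=d,\qquad \nu:=R-d\ge1,
\end{equation}
against a larger dimension. For two blocks, $H_0$ says exactly that $\rJ=\nu$. For $K$ blocks with linearly independent individual subspaces, $\nu=(K-1)\rJ$.

\begin{Assumption}[Local configurations]\label{a2}
For some orthonormal bases $U_k$ of the column spaces of $A_k$, the score matrix $W=[A_1^\top U_1,\dots,A_K^\top U_K]$ satisfies $W^\top W=G+O(n^{-1/2})$, where $G$ is a fixed matrix of rank $d$.
\end{Assumption}

This covers every fixed null configuration, and also alternatives in which shared directions separate by angles of order $n^{-1/4}$. Write $G=F^\top F$, with $F=[F_1,\dots,F_K]$ and $F_k\in\Rb^{d\times r_k}$.

We use tuples $M=(M_0,\dots,M_K)$ of square matrices of sizes $d,r_1,\dots,r_K$. We also use \emph{frames} $\theta=(\theta_0,\dots,\theta_K)$, with $\theta_0\in\Rb^{n\times d}$ and $\theta_k\in\Rb^{p_k\times r_k}$. Products, transposes, inverses and the semidefinite order act componentwise, and $y=(1,y_1,\dots,y_K)$. Define
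\begin{align*}
\Sc(M)_0&=\sum_kF_kM_kF_k^\top,& \Sc(M)_k&=F_k^\top M_0F_k,\\
(\Xc\theta)_0&=\sum_kX_k^\top\theta_kF_k^\top,& (\Xc\theta)_k&=X_k\theta_0F_k.
\end{align*}
The operator $\Xc$ is self-adjoint. Put $\Lambda=y+\Sc(I)$, and let $Q$ be the largest positive semidefinite solution of
\begin{equation}\label{eq:Q}
Q=\Psi(Q):=I-y\{y+\Sc(Q)\}^{-1}.
\end{equation}
Since $\Psi$ is monotone, $Q$ is the decreasing limit of its iterates from $I$. Equation \eqref{eq:Q} is of the state-evolution type familiar from Bayesian low-rank estimation (Lesieur et al., 2017). With $Q_+=\diag(Q_1,\dots,Q_K)$, we measure the departure from $H_0$ by
\[
\Delta_n=\sqrt n\min_{\operatorname{rank}W'\le d}\|(W-W')Q_+^{1/2}\|^2.
\]

Call a frame \emph{stationary} if its components have full column rank and $\Xc\theta=\theta\Lambda'$ for some tuple $\Lambda'$. The statistic is built in three steps.
\begin{enumerate}
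\item[(i)] With $\hat D=\diag(\hat D_1,\dots,\hat D_K)$, factor the part of $\hat D\hat\Omega\hat D$ belonging to its $d$ largest eigenvalues as $\hat F^\top\hat F$.
\item[(ii)] Compute $\Xc$, $\Lambda$ and $Q$ with $\hat F$ in place of $F$. Let $\hat\theta$ be a stationary frame minimizing, to within $1/n$,
\begin{equation}\label{eq:crit}
\|\Xc\theta-\theta\Lambda\|+\|\theta^\top\theta-Q\|.
\end{equation}
\item[(iii)] Set
\[
T^2(\theta)=\sum_{k=1}^K\|P_{\theta_k}X_kP_{\theta_0}^\perp\|^2,\qquad Z^*=\sqrt{\frac n{2\nu}}\,\{T^2(\hat\theta)-\nu\}.
\]
\end{enumerate}
Thus $T^2$ is the variation along the fitted loadings that lies outside the fitted score space. For blocks of rank one, $\hat\theta_0$ is an eigenvector of $\sum_kw_kX_k^\top X_k$ with $w_k\approx\lambda_k^2/(\lambda_k^2+y_k)$. These are the weights of Baharav et al.\ (2025).

\begin{thm}[Asymptotic distribution of the residual alignment]\label{thm:eff}
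Suppose Assumptions~\ref{a1} and~\ref{a2} hold and $\Delta_n\to\Delta\ge0$. Then
\[
Z^*\xrightarrow{d}N\big(\Delta/\sqrt{2\nu},\,1\big).
\]
Rejecting $H_0$ when $Z^*>z_\alpha$ has asymptotic size $\alpha$ and power $\Phi(\Delta/\sqrt{2\nu}-z_\alpha)$.
\end{thm}

\subsection{Optimality}
Fix $G$ and $\Delta>0$, and consider signal sequences satisfying both assumptions. Let $\mathcal P_\Delta$ consist of those with $\Delta_n\to\Delta$. Let $\mathcal P_0$ consist of those with $\row(A_k)=L\operatorname{range}(F_k)$ for all $k$, where $L=L_n$ is an injective linear map. Members of $\mathcal P_0$ satisfy \eqref{eq:H0} and have the same global and partial joint ranks as $G$.

\begin{thm}[Local minimax power]\label{thm:lower}
Let $\varphi_n$ be any tests, possibly depending on $G$, $\Delta$ and the noise levels. If $\limsup_n\E\varphi_n\le\alpha$ along every sequence in $\mathcal P_0$, then
\[
\inf_{\mathcal P_\Delta}\ \liminf_{n\to\infty}\E\varphi_n\le\Phi\big(\Delta/\sqrt{2\nu}-z_\alpha\big).
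\]
\end{thm}

By Theorem~\ref{thm:eff}, $Z^*$ attains this bound for all $G$ and $\Delta$ without knowing either.

To see the size of the gain, take two blocks of rank one with $\sqrt n\|v_1-v_2\|^2\to h>0$. Then $Z_1$ is the cosine statistic of Kim and Jung with the correct variance. Writing $\kappa_k$ for $\kappa_{aa}$ in block $k$, the absolute shifts of $Z_1$ and $Z^*$ are
\[
\frac h{\sqrt{2(\kappa_1\tau_1^2+\kappa_2\tau_2^2+2\tau_1\tau_2)}}\quad\text{and}\quad\frac h{\sqrt2(\tau_1^*+\tau_2^*)},\qquad
\tau_k^*=\frac1{\lambda_k^2}+\frac{y_k}{Q_0\lambda_k^4}.
\]
Here \eqref{eq:Q} reduces to $\sum_k\lambda_k^4(1-Q_0)/(y_k+Q_0\lambda_k^2)=1$. The $k$th term decreases in $Q_0$ and equals one at $Q_0=m_k^2$, where $\tau_k^*=\tau_k$. Hence $Q_0>m_k^2$ and $\tau_k^*<\tau_k$. As $\kappa_k>1$, the cosine test is strictly less powerful at every supercritical pair of SNRs.

For $y_k=1$ and $\lambda_k^2=2$, the ratio of the squared shifts is $27/49$. At level $0.05$, the cosine test then has power about $0.70$ where $Z^*$ has power $0.90$. The ratio tends to zero as either SNR approaches $y_k^{1/4}$.

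\section{Method}\label{sec:method}
\paragraph{Joint rank estimation.}
Let $\hat r_{\mathrm J}$ be the largest $s\le\min_kr_k$ with $Z_s\ge-z_\alpha$, or zero if there is none. Suppose $g_n=\sqrt n(K-\mu_{\rJ+1})\to\infty$. By Theorem~\ref{thm:gram}, the probability of overestimation tends to zero. When $\rJ\ge1$, the probability of underestimation tends to $\alpha$, so no multiplicity correction is needed. Replacing $z_\alpha$ by any $t_n\to\infty$ with $t_n=o(g_n)$ makes $\hat r_{\mathrm J}$ consistent.

\paragraph{Partially shared components.}
Theorem~\ref{thm:gram} applies to any subset of the blocks, without deflation. A prespecified segmentation can also be tested as a whole by $Z^*$. For example, three blocks with linearly independent global, pairwise and individual components have $\nu=2\rJ+r_{12}+r_{13}+r_{23}$, where $r_{kl}$ is the rank shared only by blocks $k$ and $l$.

\section{Conclusions}
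We obtained the distribution of a subspace alignment statistic with estimated nuisance parameters, the sharp local power bound, and a test attaining it. The theory uses Gaussian noise and fixed ranks. Optimality is local and refers to the distance $\Delta_n$. The statistic $Z_s$ is in closed form, whereas $Z^*$ requires solving a nonlinear eigenproblem. Algorithms for that problem and finite-sample behavior have not been studied here.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\section*{Supplementary Material: technical details and proofs}

\section{Proof of Theorem~\ref{thm:gram} and Corollary~\ref{cor}}
By passing to subsequences, we may assume that bounded deterministic quantities converge. Estimating $\sigma_k$ changes $\hat\lambda_{k,i}$ by $o_p(n^{-1/2})$, so we take $\sigma_k$ as known in this section. We begin with a single block and drop its index.

\begin{lem}\label{lem:block}
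There is a random orthogonal matrix $O$ such that $O\hat DO^\top=D+\On$ and
\[
\tilde VO^\top=V\Big(I+\frac{\Wc}{2\sqrt n}\Big)+N\Upsilon^{1/2}.
\]
Here $\Upsilon\xrightarrow{p}\diag(\tau_a)$, and $\Wc$ converges in law to a symmetric matrix with independent entries $N(0,(1+\delta_{ab})\kappa_{ab}\tau_a\tau_b)$, $a\le b$. The columns of $N$ form a uniformly distributed orthonormal system in the orthogonal complement of $V$, independent of $(\Wc,\Upsilon)$.
\end{lem}

\begin{proof}
We use a block decomposition as in Paul (2007). Let $Y=XV$ and $H=XP_V^\perp X^\top$. They are independent, $H$ is a white Wishart matrix, and $Y^\top Y=D^2+yI+\On$. Put
\[
\psi_t(x)=\frac{t+y}{\ell_y(t)-x},\qquad f_{t,u}=\frac{\psi_t-\psi_u}{t-u},\qquad f_{t,t}=\partial_t\psi_t.
\]
The Marchenko--Pastur law $\varrho$ has Stieltjes transform $\int(\ell_y(t)-x)^{-1}d\varrho=1/(t+y)$. Thus $\int\psi_t\,d\varrho=1$, and partial fractions give $\int\psi_t\psi_u\,d\varrho=tu/(tu-y)$. Consequently
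\begin{equation}\label{eq:f}
\int f_{t,u}\,d\varrho=0,\qquad\int f_{t,u}^2\,d\varrho=\frac{y(tu+y)}{(t^2-y)(u^2-y)(tu-y)}.
\end{equation}

Fix a contour enclosing $[0,(1+\sqrt y)^2]$ but none of the limiting outliers. Uniformly on it, $\tr(z-H)^{-1}=p\int(z-x)^{-1}d\varrho+O_p(1)$ (Bai and Silverstein, 2004, Lemma~1.1). In an eigenbasis of $H$, we may write $Y=\mathcal N(\mathcal N^\top\mathcal N)^{-1/2}(Y^\top Y)^{1/2}$, with $\mathcal N$ standard Gaussian and independent of $Y^\top Y$ and the spectrum. Conditional second moments and Cauchy's formula give, simultaneously for all $f$ analytic on and inside the contour,
\begin{equation}\label{eq:unif}
\Big\|Y^\top f(H)Y-Y^\top Y\int f\,d\varrho\Big\|\le\On\sup|f|.
\end{equation}
Let $t_a=\lim\lambda_a^2$. By Lyapunov's theorem and \eqref{eq:f}, the matrix with entries $\sqrt n\,Y_a^\top f_{t_a,t_b}(H)Y_b$ has the limit claimed for $\Wc$.

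Let $\hat t_i=\hat\lambda_i^2$, $\hat\ell_i=\ell_y(\hat t_i)$ and $b_i=V^\top\hat v_i$. Since $XX^\top=YY^\top+H$, the $i$th left singular vector is $\hat\ell_i^{1/2}(\hat\ell_i-H)^{-1}Yb_i$. Multiplying it by $Y^\top$ gives
\begin{equation}\label{eq:eig}
Y^\top\psi_{\hat t_i}(H)Yb_i=(\hat t_i+y)b_i.
\end{equation}
We deduce the exact identity
\begin{equation}\label{eq:exact}
b_i^\top b_j-\delta_{ij}m_y(\hat\lambda_i)^2=b_i^\top Y^\top f_{\hat t_i,\hat t_j}(H)Yb_j.
\end{equation}
For $i\ne j$, subtract two instances of \eqref{eq:eig}, noting that $\hat t_i\ne\hat t_j$ almost surely. For $i=j$, use \eqref{eq:eig}, the unit length of the left singular vector, and $(t+y)\ell_y'(t)/\ell_y(t)=m_y(\sqrt t)^2$.

Set $B=V^\top\tilde V$. By \eqref{eq:f}, \eqref{eq:unif} and \eqref{eq:exact}, $B^\top B=I+\On$. Let $B=O(B^\top B)^{1/2}$ be its polar decomposition. Equations \eqref{eq:unif} and \eqref{eq:eig} give $D^2O=O\hat D^2+\On$, which proves the first claim. It also shows that $O_{ai}\to0$ unless $t_a=t_i$. The function $f_{t,u}$ is Lipschitz in $(t,u)$ on the contour, so \eqref{eq:unif} and \eqref{eq:exact} yield
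\[
\Wc_{ab}:=2\sqrt n\,(BO^\top-I)_{ab}=\sqrt n\,Y_a^\top f_{t_a,t_b}(H)Y_b+o_p(1).
\]

Finally, give the sample vectors independent random signs. Conditionally on $(B,\hat D)$, the law of $P_V^\perp\tilde VO^\top$ is invariant under rotations fixing $V$. Its Gram matrix is $\Upsilon=O[\diag\{m_y(\hat\lambda_i)^{-2}\}-B^\top B]O^\top$. Since $\tau=m^{-2}-1$, its polar decomposition gives the remaining claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Let $O=\diag(O_1,\dots,O_K)$. Represent each $N_k$ as an orthonormalized Gaussian matrix. The central limit theorem then shows that $\sqrt nN_k^\top N_l$, $k<l$, converge jointly to independent standard Gaussian matrices. Also $x^\top N_l=O_p(\|x\|n^{-1/2})$ for deterministic $x$. Hence
\begin{equation}\label{eq:pilot}
O\hat\Omega O^\top=\Omega+\On.
\end{equation}
Weyl's inequality gives (b), as $\hat\Vc_s$ is bounded above and below with probability tending to one.

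Suppose that $B_k$ are bounded deterministic matrices with $V_kB_k-V_lB_l\to0$. Lemma~\ref{lem:block} and $V_l^\top N_l=0$ give, for $k\ne l$,
\begin{multline}\label{eq:pair}
\sqrt n\,B_k^\top(O_k\hat\Omega_{kl}O_l^\top-\Omega_{kl})B_l\\
=\tfrac12B_k^\top\Wc_kB_k+\tfrac12B_l^\top\Wc_lB_l+B_k^\top\Upsilon_k^{1/2}(\sqrt nN_k^\top N_l)\Upsilon_l^{1/2}B_l+o_p(1).
\end{multline}
For (a), take $B_k$ to be the row blocks of the leading $s$ eigenvectors of $\Omega$. This choice is allowed, because $\sum_{k<l}\|V_kB_k-V_lB_l\|^2=\sum_{j\le s}(K-\mu_j)\to0$. Since $\sqrt n(\mu_s-\mu_{s+1})\to\infty$, first-order perturbation theory gives
\[
\sum_{j\le s}(\hat\mu_j-\mu_j)=\tr\Pi_s(O\hat\Omega O^\top-\Omega)+o_p(n^{-1/2}),\qquad O\hat\Pi_sO^\top=\Pi_s+o_p(1).
\]
Summing the traces of \eqref{eq:pair} over $k\ne l$ gives a centered normal limit with variance $\lim\Vc_s$. Asymptotically, $O$ mixes only indices in the same block with the same limiting SNR, and $\Sigma$ is constant on each pair of such groups. Therefore $\hat\Vc_s-\Vc_s\xrightarrow{p}0$.
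\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With separated SNRs and suitable signs, $O_k=I+\On$. Orthogonality makes its diagonal $1+O_p(n^{-1})$. Apply \eqref{eq:pair} to the coordinate vectors that select the common direction. The rotations then contribute only $O_p(n^{-1})$. Multiplying by $m_km_l$ and summing over $k\ne l$ gives the variance $\Vc^\circ$ with $\Vc_y(\lambda)$ replaced by
\[
\tfrac12m^2\kappa\tau^2=\frac{(\lambda^2+y)^2(\lambda^4+y)}{2\lambda^2(\lambda^2+1)(\lambda^4-y)^2}.
\]
Clearing denominators shows that this equals \eqref{eq:plug}.
\end{proof}

\section{Proof of Theorem~\ref{thm:eff}}
We first establish four lemmas. Call a sequence of functions \emph{regular} if the functions and their derivatives of each order are bounded, uniformly in $n$, on neighborhoods of fixed radius around sets of probability tending to one. A regular scalar function is Lipschitz on those sets. If its arguments are independent Gaussians of variance $O(1/n)$, Gaussian concentration shows that it equals a deterministic sequence plus $\On$.

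The first lemma is a form of a known criterion for normality of a divergence (Nualart and Ortiz-Latorre, 2008).

\begin{lem}\label{lem:stein}
Let $x$ have a smooth density proportional to $e^{-n\mathcal H(x)}$. Let a vector field $\Zc$ and a function $h$ be regular, and suppose that on their domain
\[
\langle\Zc,\nabla\mathcal H\rangle-n^{-1}\dv\Zc=h+O(n^{-1}).
\]
Then $\sqrt nh=O_p(1)$. If the directional derivative $\partial_\Zc h$ converges in probability to a constant $v$, then $\sqrt nh\xrightarrow{d}N(0,v)$. If the density is conditional on other variables, the conditional law converges in probability.
\end{lem}
\begin{proof}
Take a uniformly Lipschitz cutoff $\chi$ that equals one on the good set and is supported in the domain. For bounded smooth $g$, integration by parts gives
\[
\E[\chi\sqrt nh\,g(\sqrt nh)]=\E[\chi\,g'(\sqrt nh)\,\partial_\Zc h]+O(n^{-1/2}\|g\|_\infty).
\]
The choice $g=\arctan$ proves tightness. The choice $g(u)=e^{itu}$ shows that $\phi(t)=\E[\chi e^{it\sqrt nh}]$ satisfies $\phi'=-vt\phi+o(1)$ locally uniformly, with $\phi(0)\to1$. The same computation applies to conditional expectations.
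\end{proof}

Put $C=(I-Q)/y$ and $\Tc(M)=yC\Sc(M)C$. Equation \eqref{eq:Q} gives
\begin{equation}\label{eq:ids}
C^{-1}+\Sc(yC)=\Lambda,\qquad\Sc(Q)C=Q,\qquad\Tc(Q)=Q-Q^2.
\end{equation}

\begin{lem}\label{lem:Q}
We have $0\prec Q\prec I$, the spectral radius of $\Tc$ is less than one, and $Q$ is smooth in $F$.
\end{lem}
\begin{proof}
By monotonicity, $Q$ dominates every $M$ with $0\preceq M\preceq\Psi(M)$. Take $M_k=\epsilon I$ for $k\ge1$ and $M_0=I-(I+\epsilon FF^\top)^{-1}\succ0$. Then $\Psi(M)_0=M_0$. For small $\epsilon$, supercriticality gives $\Psi(M)_k\succeq\epsilon(F_k^\top F_k)^2/y_k+O(\epsilon^2)\succ M_k$. So $Q\succ0$, and $Q\prec I$ is immediate from \eqref{eq:Q}.

The map $\Tc$ is completely positive and $\Tc(Q)\prec Q$, so its spectral radius is below one. Since $\Tc$ is the derivative of $\Psi$ at $Q$, equation \eqref{eq:Q} has a locally unique smooth solution for $F'$ near $F$. The largest solution for $F'$ dominates this one. Its limit points as $F'\to F$ are therefore solutions dominating $Q$, and so equal $Q$. The two solutions thus agree near $F$.
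\end{proof}

Let $\theta_0^*$ be the orthonormal polar factor of $WF^\top(FF^\top)^{-1}$, and let $\theta_k^*=U_k$. Assumption~\ref{a2} gives
\[
W=\theta_0^*F+\delta+O(n^{-1/2}),\qquad\theta_0^{*\top}\delta=0,\qquad\|\delta\|=O(n^{-1/4}).
\]
Put $E_k'=X_k-U_kF_k^\top\theta_0^{*\top}=E_k+U_k\delta_k^\top+O(n^{-1/2})$. Define $\Ec$ like $\Xc$, with $E'$ in place of $X$, so that
\begin{equation}\label{eq:split}
\Xc\theta=\theta^*\Sc(\theta^{*\top}\theta)+\Ec\theta.
\end{equation}
Let $\Rc_{\Lambda'}$ be the inverse of $\theta\mapsto\theta\Lambda'-\Ec\theta$. The tuple $\Lambda'$ need not be symmetric.

\begin{lem}\label{lem:res}
With probability tending to one, $\Rc_{\Lambda'}$ is uniformly bounded for $\Lambda'$ near $\Lambda$. Let $C(\cdot)$ be the local inverse of $C'\mapsto C'^{-1}+\Sc(yC')$ at $C$. For $i=1,2$, fix $\Lambda^{(i)}$ near $\Lambda$ and a tuple $B^{(i)}$, and put
\[
\theta^{(i)}=\Rc_{\Lambda^{(i)}}(\theta^*B^{(i)}),\quad C^{(i)}=C(\Lambda^{(i)}),\quad M^{(i)}=B^{(i)}C^{(i)},\quad\Gamma=\theta^{(1)\top}\theta^{(2)}.
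\]
Then, up to errors $\On$,
\begin{equation}\label{eq:law}
\theta^{*\top}\theta^{(i)}=M^{(i)},\qquad\Gamma=M^{(1)\top}M^{(2)}+yC^{(1)\top}\Sc(\Gamma)C^{(2)},\qquad\delta^\top\theta_0^{(i)}=0.
\end{equation}
\end{lem}
\begin{proof}
The local inverse exists because $I-\Tc$ is invertible. We first treat the case $E'=E$.

\emph{Boundedness.} We use the norm bound of Bandeira et al.\ (2023), combined with the formula of Lehner (1999), in the following form. Let $\mathcal G$ be a centered symmetric Gaussian matrix of dimension $O(n)$. Suppose that $\|\E\mathcal G^2\|_{\rm op}=O(1)$ and that the covariance matrix of its entries has operator norm $O(1/n)$. Then for every $Z\succ0$ and fixed $\epsilon>0$, outside an event of exponentially small probability,
\[
\|\mathcal G\|_{\rm op}\le\lambda_{\max}(Z^{-1}+\E\,\mathcal GZ\mathcal G)+\epsilon.
\]
If tuples act by right multiplication, then $\E\,\Ec Z\Ec=\Sc(yZ)$. For $Z_\epsilon=C+\epsilon Q/y$ and small $\epsilon>0$, \eqref{eq:ids} gives
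\begin{equation}\label{eq:super}
Z_\epsilon^{-1}+\Sc(yZ_\epsilon)=\Lambda-\epsilon\,C^{-1}Q^2C^{-1}/y+O(\epsilon^2)\prec\Lambda.
\end{equation}
Taking $Z=\Lambda^{1/2}Z_\epsilon\Lambda^{1/2}$ shows that $\|\Lambda^{-1/2}\Ec\Lambda^{-1/2}\|_{\rm op}$ stays below a constant less than one. Hence $\Rc_{\Lambda'}$ is bounded near $\Lambda$ and on the ray $\Lambda+tI$, $t\ge0$.

\emph{Approximate equations.} In the expectations below, we insert an orthogonally invariant Lipschitz cutoff to this event and to $\|E_k\|_{\rm op}=O(1)$. By orthogonal invariance, $\E\Rc_{\Lambda'}$ is right multiplication by a tuple $\bar C(\Lambda')$. The entries of $\theta^{*\top}\theta^{(i)}$ and $\Gamma$, and the normalized partial traces of $\Rc_{\Lambda'}$, are Lipschitz in $E$. Their variances are therefore $O(1/n)$.

Apply Gaussian integration by parts, using $\partial\theta^{(i)}=\Rc_{\Lambda^{(i)}}(\partial\Ec)\theta^{(i)}$. The diagonal blocks of the resolvent produce its partial traces, and the off-diagonal blocks contribute $O(1/n)$. Up to $O(n^{-1/2})$, we obtain
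\[
\E\,\theta^{*\top}\Ec\theta^{(2)}=B^{(2)}\bar C^{(2)}\Sc(y\bar C^{(2)}),\qquad
\E\,\theta^{(1)\top}\Ec\theta^{(2)}=(\E\Gamma)\Sc(y\bar C^{(2)})+y\bar C^{(1)\top}\Sc(\E\Gamma).
\]
Insert these in $\theta^{(2)}\Lambda^{(2)}-\Ec\theta^{(2)}=\theta^*B^{(2)}$. This gives
\begin{equation}\label{eq:dyson}
\bar C(\Lambda')^{-1}+\Sc(y\bar C(\Lambda'))=\Lambda'+O(n^{-1/2}),
\end{equation}
and the first two relations in \eqref{eq:law} with $\bar C$ in place of $C$.

\emph{Choice of the solution.} On the ray, $\bar C(\Lambda+tI)$ is continuous and positive definite, and it is below $Z_\epsilon$ for large $t$. By \eqref{eq:super} and \eqref{eq:dyson}, for large $n$ the inequality $\bar C\preceq Z_\epsilon$ implies $\bar C\prec Z_\epsilon$. Continuity gives $\bar C(\Lambda)\prec Z_\epsilon$. Letting $\epsilon\to0$, every limit point of $I-y\bar C(\Lambda)$ dominates $Q$. It also solves \eqref{eq:Q}, so it equals $Q$. Since $\bar C$ is Lipschitz, \eqref{eq:dyson} now gives $\bar C(\Lambda')=C(\Lambda')+O(n^{-1/2})$ near $\Lambda$.

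\emph{General $E'$.} The entries of $\theta^{*\top}\theta^{(i)}$ and $\Gamma$ are regular functions of the noise, invariant under right rotations fixing $\theta_0^*$. By this invariance, their derivatives at $E$ in the direction $(U_k\delta_k^\top)_k$ are $O_p(\|\delta\|n^{-1/2})$. The Taylor remainders are $O_p(\|\delta\|^2)=\On$. Likewise, $\delta^\top\theta_0^{(i)}$ is $O_p(\|\delta\|n^{-1/2})$ at $E$, and it changes by $\On$ on passing to $E'$.
\end{proof}

\begin{lem}\label{lem:family}
With probability tending to one, the following holds for all $(X',F',M)$ in a fixed small operator-norm neighborhood of $(X,F,Q)$. Let $\Xc'$ be built from $X'$ and $F'$. The system
\begin{equation}\label{eq:sys}
\Xc'\theta=\theta\Lambda',\qquad\theta^{*\top}\theta=M
\end{equation}
has exactly one solution with $\Lambda'$ near $\Lambda$, and this solution is regular in $(X',F',M,\theta^*)$. At $(X,F,Q)$:
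\begin{enumerate}
\item[(a)] $\Lambda'-\Lambda$, $\theta^\top\theta-Q$ and $\delta^\top\theta_0$ are $\On$;
\item[(b)] the derivative $\dot\theta$ in a direction $\dot M$ satisfies $\theta^\top\dot\theta=\dot M+o_p(\|\dot M\|)$;
\item[(c)] the compression of $\xi\mapsto\xi\Lambda-\Xc\xi$ to $\{\xi:\theta^\top\xi=0\}$ has a bounded inverse.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:ids}--\eqref{eq:law}, the frame $\theta^\circ=\Rc_\Lambda(\theta^*\Sc(Q))$ and $\Lambda'=\Lambda$ solve \eqref{eq:sys} at $(X,F,Q)$ up to $\On$. The linearized system is
\begin{equation}\label{eq:lin}
\xi\Lambda+\theta^\circ\dot\Lambda-\Xc\xi=e,\qquad\theta^{*\top}\xi=\dot M.
\end{equation}
It gives $\xi=\Rc_\Lambda(e+\theta^*\Sc(\dot M)-\theta^\circ\dot\Lambda)$, leaving a finite-dimensional equation for $\dot\Lambda$. The coefficient in that equation is the derivative at $\Lambda$ of $\Lambda'\mapsto\theta^{*\top}\Rc_{\Lambda'}(\theta^*\Sc(Q))$. This map has bounded second derivatives and converges pointwise to $\Sc(Q)C(\Lambda')$. Its derivative therefore has an invertible limit, and \eqref{eq:lin} has a bounded solution operator.

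The implicit function theorem gives existence, local uniqueness and regularity. Any solution with $\Lambda'$ near $\Lambda$ is close to $\theta^\circ$, by \eqref{eq:split} and the boundedness of the resolvent. This gives the stated uniqueness. Part (a) follows from \eqref{eq:law}, because $Q$ is the only solution of $\Gamma=Q^2+\Tc(\Gamma)$.

For fixed $M$ near $Q$, the limit $C'$ of $C(\Lambda')$ satisfies $\Sc(M)C'=M$. By \eqref{eq:law}, $\theta(Q)^\top\theta(M)$ converges to the unique solution of $\Gamma=QM+(I-Q)\Sc(\Gamma)C'$. That solution is $\Gamma=M$. Regularity lets us differentiate the limit, which proves (b).

For (c), suppose that $\theta^\top\xi=0$ and that the compression maps $\xi$ to $e$. Then $\xi$ solves \eqref{eq:lin}, with $\theta$ in place of $\theta^\circ$, for some $\dot\Lambda$ and for $\dot M=\theta^{*\top}\xi$. Hence $\xi=\dot\theta+O(\|e\|)$. Multiplying by $\theta^\top$ and using (b) gives $\dot M=O(\|e\|)$, and so $\|\xi\|=O(\|e\|)$.
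\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Write $\theta(F',M)$ for the solution of \eqref{eq:sys} at $X'=X$. Stack the blocks vertically into matrices $X$, $A$ and $E$.

\emph{Step 1: the residual and its signal part.} Let $(F',M)=(F,Q)+O(n^{-1/3})$ be deterministic, and let $\theta=\theta(F',M)$. The space $\mathcal D=\bigoplus_{k\ge1}\operatorname{range}\theta_k$ has dimension $R$. It contains the $d$ independent columns of the stacked matrix $(\theta_kF_k'^\top)_k$, and stationarity implies that $P_{\theta_0}^\perp X^\top$ annihilates them. Let $\Uc$ be an orthonormal basis of their $\nu$-dimensional orthogonal complement in $\mathcal D$. Choose its coefficients in the bases $\theta_k$ as smooth functions of $(F',\theta^\top\theta)$. Put
\[
\Xi=P_{\theta_0}^\perp X^\top\Uc,\qquad\Xi_A=P_{\theta_0}^\perp A^\top\Uc,\qquad\text{so that }T^2(\theta)=\|\Xi\|^2.
\]
At $(F,Q)$ the coefficient matrix is $Q_+^{-1}c$, where $Fc=0$ and $c^\top Q_+^{-1}c=I_\nu$. Lemma~\ref{lem:family}(a) therefore gives $\Xi_A=Wc+O_p(n^{-1/3})$, with $Wc=\delta c+O(n^{-1/2})$. The columns of $Q_+^{-1/2}c$ form an orthonormal basis of the kernel of $Q_+^{1/2}GQ_+^{1/2}$. Eigenvalue perturbation gives $\Delta_n=\sqrt n\|Wc\|^2+o(1)$. Hence $\sqrt n\|\Xi_A\|^2\xrightarrow{p}\Delta$.

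\emph{Step 2: normality.} Let $b\in\Rb^{n\times\nu}$ satisfy $\theta_0^\top b=0$. Adding $ab^\top$ to $X$ leaves $\Xc'\theta$ unchanged in two cases: when $a=\Uc$, and when the columns of $a$ are orthogonal to $\mathcal D$. By uniqueness in Lemma~\ref{lem:family}, $\theta$, $\Uc$ and $\Xi_A$ have derivative zero in these directions.

Consider the field $\Zc=\Uc B^\top$, with $B=\Xi+\Xi_A$, as a function of $E$. By cyclicity of the trace,
\[
\dv\Zc=\tr\big(a\mapsto\partial_{aB^\top}\Uc\big)+\tr\big(b\mapsto\partial_{\Uc b^\top}B\big).
\]
Both linear maps are bounded. On subspaces of bounded codimension, the first is zero and the second is the identity. Thus $\dv\Zc=n\nu+O(1)$. Moreover $\langle\Zc,E\rangle=\|\Xi\|^2-\|\Xi_A\|^2$.

Apply Lemma~\ref{lem:stein} with $\mathcal H=\|E\|^2/2$ and $h=\|\Xi\|^2-\|\Xi_A\|^2-\nu$. Tightness gives $\|\Xi\|^2\xrightarrow{p}\nu$, so $\partial_\Zc h=2\langle\Xi,B\rangle\xrightarrow{p}2\nu$. Therefore
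\begin{equation}\label{eq:clt}
\sqrt n\{T^2(\theta(F',M))-\nu\}\xrightarrow{d}N(\Delta,2\nu).
\end{equation}

\emph{Step 3: random arguments.} Apply \eqref{eq:clt} at $(F,Q)$, and at the points obtained by moving one coordinate by $n^{-1/3}$. Since second derivatives are bounded, the gradient of $T^2(\theta(F',M))$ at $(F,Q)$ is $O_p(n^{-1/6})$. Consequently, for any random $(F',M)=(F,Q)+\On$,
\begin{equation}\label{eq:flat}
T^2(\theta(F',M))=T^2(\theta(F,Q))+o_p(n^{-1/2}).
\end{equation}
Estimating the noise levels perturbs $X$ by $O_p(n^{-1})$ in operator norm, which is also negligible. It remains to show that $\hat\theta$ has the form $\theta(F',M)$ for such a pair.

\emph{Step 4: identification.} An orthogonal tuple $o$ acts by $F_k\mapsto o_0^\top F_ko_k$, $\theta\mapsto\theta o$ and $Q\mapsto o^\top Qo$. This action preserves stationarity, \eqref{eq:crit} and $T^2$. By Lemma~\ref{lem:block} and \eqref{eq:pilot}, we may thus assume $\hat F=F+\On$.

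The frame $\theta(\hat F,Q)$ makes \eqref{eq:crit} of order $\On$, and hence so does $\hat\theta$. Put $M=\theta^{*\top}\hat\theta$. By \eqref{eq:split}, $\hat\theta=\Rc_\Lambda(\theta^*\Sc(M))+\On$. Relations \eqref{eq:law} extend to random tuples $B^{(i)}$ by linearity. Up to $\On$, they give $M=\Sc(M)C$ and $M^\top M=Q-\Tc(Q)=Q^2$. So $M=oQ$ and $\Sc(oQ)=o\Sc(Q)$ to the same accuracy, for an orthogonal tuple $o$. In terms of $H_k=o_0^\top F_ko_k-F_k$, the last relation reads
\begin{equation}\label{eq:orbit}
H_k^\top Q_0F_k=0\quad(k\in[K]),\qquad\sum_kH_kQ_kF_k^\top=0,
\end{equation}
again up to $\On$. We show that $F$ is the only exact solution on its orbit, and that it is nondegenerate.

If \eqref{eq:orbit} holds exactly, then $\Sc_{F+H}(Q)=\Sc_F(Q)+\Sc_H(Q)$, with subscripts indicating the matrices that define the maps. The largest fixed point $o^\top Qo$ of $\Psi_{F+H}$ then satisfies $o^\top Qo\succeq\Psi_{F+H}(Q)\succeq Q$. Equality of traces forces equality throughout. Hence $\Sc_H(Q)=0$ and $H=0$.

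A tangent vector to the orbit has the form $H_k=F_ka_k-a_0F_k$. If it satisfies \eqref{eq:orbit}, then
\[
\sum_k\tr(H_k^\top Q_0H_kQ_k)=\sum_k\tr(H_k^\top Q_0F_ka_kQ_k)-\tr\Big(Q_0a_0\sum_kF_kQ_kH_k^\top\Big)=0,
\]
so it vanishes.

The orbit is a compact manifold. These two facts therefore imply that $o$ lies within $\On$ of an orthogonal tuple $\bar o$ that fixes $F$, and hence fixes $Q$. After acting by $\bar o^\top$, we have $(\hat F,M)=(F,Q)+\On$. The multiplier $\Lambda'$ of $\hat\theta$ is $\Lambda+\On$ by \eqref{eq:crit}. Uniqueness gives $\hat\theta=\theta(\hat F,M)$, and \eqref{eq:clt}--\eqref{eq:flat} finish the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
We construct null and alternative priors whose log-likelihood ratio is asymptotically linear in $Z^*$. As in Le Cam and Yang (1988), we obtain it by conditioning the likelihood ratio of an experiment with latent variables. It suffices to work along one subsequence, on which the bounded deterministic sequences below converge. The symbol $c_n$ denotes a deterministic number that may change between displays.

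\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the null prior.} Under $\mathbb P_n$, let the frame $\vartheta$ have independent entries, with law $N(0,1/(ny_j))$ in component $j$. Let $X_k=\vartheta_kF_k^\top\vartheta_0^\top+E_k$. Set
\[
\theta^*=\vartheta(\vartheta^\top\vartheta)^{-1/2},\qquad\varepsilon_k=E_k^\top\theta_k^*,\qquad
\gamma=\sqrt n\,\big(\vartheta^\top\vartheta-I,\ \vartheta_0^\top\varepsilon_1,\dots,\vartheta_0^\top\varepsilon_K\big).
\]
The $\varepsilon_k$ have independent $N(0,1/n)$ entries and are independent of $\vartheta$, so $\gamma$ is tight. The row spaces are $\vartheta_0\operatorname{range}(F_k)$, and $W^\top W=G+\On$. Statements valid along every sequence in $\mathcal P_0$ therefore hold under $\mathbb P_n$. In particular, $\limsup\E_{\mathbb P_n}\varphi_n\le\alpha$ and $Z^*\xrightarrow{d}N(0,1)$.

Given $X$, the density of $\vartheta$ is proportional to $e^{-n\mathcal H}$, where
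\[
\nabla\mathcal H=\vartheta\Lambda_\vartheta-\Xc\vartheta,\qquad\Lambda_\vartheta=y+\Sc(\vartheta^\top\vartheta)=\Lambda+\On.
\]

\emph{Step 2: posterior fluctuations.} By Lemma~\ref{lem:family}(a,b), the map $M\mapsto\theta(F,M)^\top\{\vartheta-\theta(F,M)\}$ is $\On$ at $Q$, with derivative $-I+o_p(1)$. Hence there is a regular $M=Q+\On$ for which $\theta=\theta(F,M)$ satisfies $\theta^\top(\vartheta-\theta)=0$.

Let $\mathcal C$ be the inverse of the compression of $\xi\mapsto\xi\Lambda_\vartheta-\Xc\xi$ to $\{\xi:\theta^\top\xi=0\}$, extended by zero. It is self-adjoint, and it is bounded by Lemma~\ref{lem:family}(c). Stationarity of $\theta$ gives the exact identity
\[
\vartheta-\theta=\mathcal C\nabla\mathcal H.
\]

Let $q(\xi)=\langle\xi,\mathcal M_X\xi\rangle$, with $\mathcal M_X$ self-adjoint, be a fixed linear combination of the entries of
\begin{equation}\label{eq:forms}
\xi^\top\xi,\qquad\xi_0^\top X_k^\top\xi_k,\qquad\xi_k^\top X_kX_k^\top\xi_k\qquad(k\in[K]).
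\end{equation}
With $\Zc=\mathcal C\mathcal M_X(\vartheta+\theta)$, we have $q(\vartheta)-q(\theta)=\langle\Zc,\nabla\mathcal H\rangle$. For fixed $X$, the pair $(\theta,\Lambda_\vartheta)$ moves in a manifold of bounded dimension, so its derivative in $\vartheta$ has bounded rank. Thus $\dv_\vartheta\Zc=\tr(\mathcal C\mathcal M_X)+O(1)$. Put
\[
h=q(\vartheta)-q(\theta)-n^{-1}\tr(\mathcal C\mathcal M_X).
\]
The derivative $\partial_\Zc h$ is a regular function of $(\vartheta,E)$, so it converges in probability to a constant along our subsequence. By Lemma~\ref{lem:stein}, the conditional law of $\sqrt nh$ given $X$ converges in probability to a fixed normal law.

The operators $\mathcal C\mathcal M_X$ and $\Rc_{\Lambda_\vartheta}\mathcal M_E$, the latter built from $E$ alone, differ by an operator of bounded rank and norm. The quantity $n^{-1}\tr(\Rc_\Lambda\mathcal M_E)$ and its derivative in $\Lambda$ are $O(n^{-1/2})$-Lipschitz in $E$ on the good set. They are therefore deterministic up to $O_p(n^{-1})$. Taylor expansion in $\Lambda_\vartheta$ gives
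\begin{equation}\label{eq:post}
\sqrt n\,q(\theta)+\sqrt nh=\sqrt n\,q(\vartheta)+l_1(\gamma)+c_n+o_p(1)
\end{equation}
for a fixed linear functional $l_1$.

\emph{Step 3: linearizing the statistic.} With $Y_k=X_k^\top\theta_k$,
\[
T^2(\theta)=\sum_k\tr\big[(\theta_k^\top\theta_k)^{-1}\{Y_k^\top Y_k-Y_k^\top\theta_0(\theta_0^\top\theta_0)^{-1}\theta_0^\top Y_k\}\big].
\]
This is a smooth function of the forms \eqref{eq:forms} at $\theta$. These forms are regular, so they lie within $\On$ of deterministic sequences. The delta method and \eqref{eq:flat} give $\sqrt{2\nu}Z^*=\sqrt n\,q(\theta)+c_n+o_p(1)$, where
\[
q(\xi)=\sum_k\tr(Q_k^{-1}\xi_k^\top X_kX_k^\top\xi_k)+\text{a linear combination of the first two forms in \eqref{eq:forms}}.
\]
To expand $q(\vartheta)$, use $X_k^\top\vartheta_k=\vartheta_0F_k\vartheta_k^\top\vartheta_k+\varepsilon_k(\vartheta_k^\top\vartheta_k)^{1/2}$. Substitute in \eqref{eq:post} and multiply by $\Delta/(2\nu)$. For a fixed linear functional $l_2$, the result is
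\begin{equation}\label{eq:score}
S_n:=\frac{\Delta\sqrt n}{2\nu}\sum_k\tr Q_k^{-1}(\varepsilon_k^\top\varepsilon_k-I)+l_2(\gamma)
=\frac\Delta{\sqrt{2\nu}}Z^*+\frac{\Delta}{2\nu}\sqrt nh+c_n+o_p(1).
\end{equation}
All random terms are tight, so this $c_n$ is bounded.

\emph{Step 4: the alternative prior.} Under $\mathbb Q_n$, give the rows of $\vartheta_j$ covariance $(I+n^{-1/2}a_j)/(ny_j)$, for fixed symmetric matrices $a_j$. For fixed matrices $b_k$, let
\[
A_k=\vartheta_kF_k^\top\vartheta_0^\top+\theta_k^*(n^{-1/2}\vartheta_0b_k+\zeta_k)^\top,
\]
where the $\zeta_k$ have independent $N(0,n^{-3/2}\Delta Q_k^{-1}/\nu)$ rows. Then $W^\top W=G+\On$. With $c$ as in the proof of Theorem~\ref{thm:eff},
\[
\Delta_n=\sqrt n\|Wc\|^2+o_p(1)\xrightarrow{p}\frac\Delta\nu\tr(c^\top Q_+^{-1}c)=\Delta.
\]

Regard $\varepsilon_k=(X_k-\vartheta_kF_k^\top\vartheta_0^\top)^\top\theta_k^*$ as a function of $(\vartheta,X)$. The two joint laws of $(\vartheta,X)$ differ only in the covariance of $\vartheta$, and in the conditional mean and covariance of the $\varepsilon_k$. Expanding these Gaussian densities shows that the log-likelihood ratio is, up to a constant and $o_p(1)$,
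\[
\frac{\Delta\sqrt n}{2\nu}\sum_k\tr Q_k^{-1}(\varepsilon_k^\top\varepsilon_k-I)+\sqrt n\sum_k\langle b_k,\vartheta_0^\top\varepsilon_k\rangle+\frac{\sqrt n}2\sum_jy_j\tr a_j(\vartheta_j^\top\vartheta_j-I).
\]
The constant is minus one half of the limiting variance. The likelihood ratio $L_n$ thus has a lognormal limit of mean one, and is uniformly integrable under $\mathbb P_n$. Choose $a_j$ and $b_k$ so that the last two sums equal $l_2(\gamma)$. Then $\log L_n=S_n+\text{const}+o_p(1)$.

\emph{Step 5: conclusion.} The likelihood ratio of the observed data is $\E_{\mathbb P_n}[L_n\mid X]$. In \eqref{eq:score}, $Z^*$ is a function of $X$, and $\sqrt nh$ has a fixed limiting conditional law. Truncate $L_n$, pass to the limit conditionally, and remove the truncation by uniform integrability. This gives
\[
\E_{\mathbb P_n}[L_n\mid X]=\exp\Big(\frac\Delta{\sqrt{2\nu}}Z^*-\frac{\Delta^2}{4\nu}\Big)+o_p(1),
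\]
where the constant is determined by the mean being one. The Neyman--Pearson lemma yields $\limsup\E_{\mathbb Q_n}\varphi_n\le\Phi(\Delta/\sqrt{2\nu}-z_\alpha)$ along the subsequence.

For any $\epsilon>0$, there are $B<\infty$ and $\epsilon_n\to0$ such that $\mathbb Q_n$ eventually gives probability at least $1-\epsilon$ to signals with $\sqrt n\|W^\top W-G\|\le B$ and $|\Delta_n-\Delta|\le\epsilon_n$. Among these, choose signals whose power is at most the conditional average. They extend to a sequence in $\mathcal P_\Delta$ with $\liminf\E\varphi_n\le\Phi(\Delta/\sqrt{2\nu}-z_\alpha)/(1-\epsilon)$. Letting $\epsilon\to0$ proves the theorem.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Baharav, T. Z., Nicol, P. B., Irizarry, R. A., and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
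\item Bai, Z. D., and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} 32, 553--605.
\item Bandeira, A. S., Boedihardjo, M. T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Invent. Math.} 234, 419--487.
\item Bao, Z., Ding, X., and Wang, K. (2021). Singular vector and singular subspace distribution for the matrix denoising model. \emph{Ann. Statist.} 49, 370--392.
\item Benaych-Georges, F., and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111, 120--135.
\item Brahma, R., Agterberg, J., and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.
\item Du, H., Hu, H., and Lepsveridze, S. (2026). Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
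\item Fan, J., Li, Y., Xia, N., and Zheng, X. (2024). Tests for principal eigenvalues and eigenvectors. arXiv:2405.06939.
\item Feng, Q., Jiang, M., Hannig, J., and Marron, J. S. (2018). Angle-based joint and individual variation explained. \emph{J. Multivariate Anal.} 166, 241--265.
\item Hong, D., Yang, F., Fessler, J. A., and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. \emph{SIAM J. Math. Data Sci.} 5, 222--250.
\item Kim, K., and Jung, S. (2026). Testing and segmentation of joint and individual components in integrative multi-source factor models. arXiv:2610.01313.
\item Le Cam, L., and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann. Statist.} 16, 483--520.
\item Lehner, F. (1999). Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 453--486.
\item Lesieur, T., Krzakala, F., and Zdeborov\'a, L. (2017). Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications. \emph{J. Stat. Mech.}, 073403.
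\item Lock, E. F., Hoadley, K. A., Marron, J. S., and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. \emph{Ann. Appl. Stat.} 7, 523--542.
\item Nualart, D., and Ortiz-Latorre, S. (2008). Central limit theorems for multiple stochastic integrals and Malliavin calculus. \emph{Stochastic Process. Appl.} 118, 614--628.
\item Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.
\item Prothero, J., Jiang, M., Hannig, J., Tran-Dinh, Q., Ackerman, A., and Marron, J. S. (2024). Data integration via analysis of subspaces (DIVAS). \emph{TEST} 33, 633--674.
\item Song, X., Yang, Y., and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
\item Yoon, C., Kim, M., Jung, S., and Ahn, J. (2026). Joint estimation of high-dimensional spiked covariance matrices via a partially shared subspace. arXiv:2607.08123.
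\end{list}
\end{document}
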